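\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Outsourced Sorting of Long Encrypted Records\\ with Almost Linearly Many Homomorphic Multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sorting is the main cost of consistency-based feature selection under fully homomorphic encryption. On plaintexts, long records are sorted through pointers and moved once. On ciphertexts, they pass through every level of a sorting network, so that $n$ records of $w$ bits take $\Theta(nw\log n)$ bit multiplications even with an optimal network. We show that for long records almost all of this logarithmic factor can be removed. Fix $\varepsilon>0$. If $w\ge n^{\varepsilon}$, then $nw(\log n)^{o(1)}$ multiplications suffice. If $\log\log w\ge(\log n)^{\varepsilon}$, then $O(nw)$ multiplications suffice, and this is optimal. For $w=\Theta(\log n)$, the saving is a factor $(\log\log n)^{1-o(1)}$, which carries over to fully outsourced feature selection. Our circuits are deterministic and exact, treat the whole record as the key, and need no interaction. The improvement concerns multiplications only: the number of additions is $nw\,\mathrm{polylog}(nw)$. The results are asymptotic and the constants are impractical.
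\end{abstract}

\section{Introduction}

Sorting brings equal items together, and many learning algorithms depend on it for this reason. Feature selection is an example. A set of features is consistent if any two samples that agree on these features have the same class. Once the samples are sorted, consistency can be tested by looking at neighbors. The records in this application are long, because a sample has one bit for every feature.

Wakiyama, I, and Sakamoto~\cite{WIS} studied this task in the \emph{fully outsourced} setting. A data owner encrypts a dataset under fully homomorphic encryption (FHE)~\cite{Gentry}, an analyst computes on the ciphertexts, and only the final answer is decrypted. They identified sorting as the obstacle. The analyst cannot follow an encrypted pointer, and a pointer in the clear leaks information. They therefore used a sorting network, and asked whether fast sorting can be realized under FHE. Earlier, Ono et al.~\cite{Ono} had met the same obstacle when ordering long encrypted columns, and avoided moving the columns through a network by interacting with the key holder.

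Behind both works lies one question: \emph{without interaction, must every bit of every record be paid for at each of $\log n$ levels?} If records are moved by encrypted switches, it must, since $\log(n!)$ switches are needed and each takes $w$ multiplications. However, the analyst can also add records to one another, which a switching network never does.

In this study, we measure cost by the number of bit multiplications, that is, AND gates. This is the usual measure for schemes in which additions are much cheaper than multiplications~\cite{BGV}. It also determines the size of a garbled circuit with free XOR gates~\cite{KS}. For this measure we answer the question in the negative. When the record length is at least a fixed power of $n$, the cost per bit is $(\log n)^{o(1)}$. For much longer records, whose length can still be $2^{n^{o(1)}}$, it is constant.

\section{Related Works and Our Contributions}

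Batcher's network~\cite{Batcher}, which is used in~\cite{WIS}, sorts with $O(nw\log^2n)$ gates. The AKS network~\cite{AKS} gives $O(nw\log n)$. For keys of length $w\ge\log n$, we know of no smaller published bound, even when XOR gates are not counted. Boyle and Naor~\cite{BN} connected the size of sorting circuits to oblivious RAM. Smaller circuits are known for short keys, by Asharov, Lin, and Shi~\cite{ALS} and by Kouck\'y and Kr\'al~\cite{KK}.

Lower bounds on the total number of gates were derived from the undirected network coding conjecture~\cite{FHLS,ALS}. That conjecture was refuted in 2026 by Zhang, Li, and Li~\cite{ZLL}, by Braverman and He~\cite{BH}, who used finite geometry and polynomial evaluation, and by Li, Li, and Liu~\cite{LLL}. The last of these builds on OpenAI's work on integer multiplication~\cite{OpenAI}. It speeds up external-memory sorting by a factor of up to $(\log M)^{\eta}$, for memory size $M$ and any fixed $\eta<1/2$. The rearrangements accelerated there are fixed in advance. In a circuit, fixed rearrangements are free, and the difficulty is to apply a permutation that is itself encrypted.

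Our main result is the following. Table~\ref{tab} compares it with earlier bounds. All logarithms are binary.

\begin{theorem}\label{main}
Let $n,w\ge16$ and $L=\log\min\{n,w\}$.
\begin{enumerate}
\item[(a)] There is a circuit that sorts any $n$ strings of $w$ bits using
\[
O\Bigl(nw\cdot\frac{\log n}{L}\cdot L^{O(1/\log\log L)}\Bigr)
\]
AND gates.
\item[(b)] For every fixed $\varepsilon>0$, if $\log\log w\ge(\log n)^{\varepsilon}$, then $O(nw)$ AND gates suffice. The constant depends on $\varepsilon$.
\item[(c)] Every sorting circuit has at least $\lfloor n/2\rfloor(w-\lceil\log n\rceil-1)$ AND gates.
\end{enumerate}
In (a) and (b), the number of XOR gates is at most $(\log w)^{O(1)}$ times the stated bound.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Multiplications used to sort $n$ encrypted records of $w$ bits without interaction.}\label{tab}
\medskip
\begin{tabular}{lll}
\hline
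\textbf{Algorithm} & \textbf{Record length} & \textbf{Multiplications}\\
\hline
Batcher~\cite{Batcher}, used in~\cite{WIS} & any & $O(nw\log^2n)$\\
Ajtai et al.~\cite{AKS} & any & $O(nw\log n)$\\
Kouck\'y and Kr\'al~\cite{KK} & any & $O(nw^2)$\\
Proposed & $w=\Theta(\log n)$ & $nw\log n/(\log\log n)^{1-o(1)}$\\
Proposed & $w\ge n^{\varepsilon}$ & $nw(\log n)^{o(1)}$\\
Proposed & $\log\log w\ge(\log n)^{\varepsilon}$ & $\Theta(nw)$\\
\hline
\end{tabular}
\end{table}

The proof treats the position of a bit inside its record as additional address registers. It has three main steps.
\begin{enumerate}
\item Applying $m$ permutations \emph{one after another} to one register reduces to applying them \emph{side by side} to many registers. The cost per bit grows by a factor that does not depend on $m$ (Lemma~\ref{compose}).
\item Permutations applied side by side to many registers reduce to a permutation of one register, together with translations (Lemma~\ref{fold}). Alternating these two steps gives a cheap circuit for an encrypted permutation (Theorem~\ref{permute}).
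\item Finding the sorted order of long keys reduces deterministically to permuting them (Theorem~\ref{sortlong}).
\end{enumerate}

Several ideas come from elsewhere. Lemma~\ref{identity} is an algebraic form of an unbounded gap between coding and routing, and we do not claim the existence of such gaps. A logarithmic gap is proved in~\cite{Gap}, which also suggested the layout of our lemma: an axis split into halves, with a small correction computed separately. Keeping each data stream in its own storage order, and paying only to change the order, is the method of~\cite{OpenAI,LLL}. We choose these orders by Fr\'echet's embedding of a metric space into $\ell_\infty$. The folding step resembles cipher block chaining and gate teleportation~\cite{GC}. Apart from standard circuit constructions, the only results used without proof are Facts~\ref{benes} and~\ref{chvatal} below.

\section{Preliminaries}

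\subsection{Consistency-Based Feature Selection}

A dataset has $n$ samples, each with binary features $f_1,\dots,f_k$ and a binary class. We assume that the set of all features is consistent. The algorithm CWC~\cite{Shin}, in the order used in~\cite{WIS}, visits $f_k,\dots,f_1$ and deletes a feature whenever the remaining set stays consistent. Its output is a minimal consistent set.

\subsection{Computation on FHE}

A \emph{circuit} consists of binary XOR and AND gates and the constants $0$ and $1$. The analyst evaluates it gate by gate on encrypted bits. Our circuits depend only on the dimensions of the input, so privacy against the analyst follows from the IND-CPA security of the encryption. A fixed $\F_2$-linear map needs no AND gate, and a fixed rearrangement of wires needs no gate at all. Two strings of $w$ bits can be compared or conditionally exchanged with $O(w)$ gates. A polynomial-time algorithm can be simulated by a circuit of polynomial size.

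We sort records lexicographically as whole strings. This includes sorting by a key, by writing the key first. Inserting the original index after the key makes the sort stable.

\begin{fact}[Bene\v{s}~\cite{Benes}]\label{benes}
Let $A$ be a finite set. Every permutation of $A^m$ is a composition of $2m-1$ permutations that change only coordinate $1,2,\dots,m,\dots,2,1$, respectively. The factors can be found in time polynomial in $|A|^m$, by edge coloring of regular bipartite multigraphs.
\end{fact}

\begin{fact}[Ajtai et al.~\cite{AKS}, Chv\'atal~\cite{Chvatal}]\label{chvatal}
For all $n\ge d\ge2$, there is a sorting network for $n$ items with $O(\log n/\log d)$ levels, in which each level sorts fixed disjoint groups of at most $d$ items. The implied constant is absolute.
\end{fact}

\subsection{Overhead of a Set of Permutations}

Let $X$ be a finite set with $|X|\ge3$. To \emph{apply} $g\in\Sym(X)$ to an array indexed by $X$ means to move the entry at $x$ to $g(x)$, for every $x$.

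We say that $\mathcal P\subseteq\Sym(X)$ has \emph{overhead $\alpha$ at width $\beta$} if there is a single circuit with the following properties.
\begin{itemize}
\item Its inputs are some control bits and an array of $\beta$-bit entries indexed by $X$. We call $U=\beta|X|$ its \emph{volume}.
\item For every $g\in\mathcal P$, some setting of the control bits makes it apply $g$ to every array.
\item It has at most $\alpha U$ AND gates and at most $\alpha U\log^{c}U$ XOR gates.
\end{itemize}
Here $c$ is a sufficiently large absolute constant. The cost of computing the control bits is counted in Theorem~\ref{permute}.

A width can be replaced by any multiple of it, by using several copies of the circuit. Hence overheads add when two sets of permutations are composed, provided we take the product of their widths.

Fix a bijection $X\cong Y\times\F_3^{\ell}$. The corresponding \emph{$\ell$-layer} is the group of all permutations
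\[
(y,z)\mapsto(y,\sigma_y(z)),\qquad \sigma_y\in\Sym(\F_3^\ell).
\]
The corresponding \emph{shift layer} is the subgroup in which every $\sigma_y$ is a translation. The bijection is public, while the $\sigma_y$ are encrypted. Any overhead and width achieved for $\Sym(\F_3^\ell)$ are also achieved for every $\ell$-layer, by using one circuit for each $y$.

\section{Method}

\subsection{Encrypted Shifts}

A translation becomes a diagonal map after a Fourier transform. Over $\F_4$, the transform on $\F_3^\ell$ uses only XOR gates. This gives the following standard observation.

\begin{lemma}\label{shift}
Every shift layer has overhead $2$ at width $2$.
\end{lemma}
\begin{proof}
View each entry as an element of $\F_4$, and let $\zeta\in\F_4$ have order $3$. For each $y$, compute
\[
\hat u(y,\xi)=\sum_{z\in\F_3^\ell}\zeta^{\langle\xi,z\rangle}u(y,z).
\]
This transform is invertible because $3\ne0$ in $\F_4$. It and its inverse take $O(\ell)$ XOR gates per entry. Translation by $e_y$ multiplies $\hat u(y,\xi)$ by $\zeta^{\langle\xi,e_y\rangle}$. We supply this multiplier as a $2\times2$ matrix of control bits, so it takes four AND gates per entry.
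\end{proof}

\subsection{An Interpolation Identity}\label{sec-id}

Fix $m\ge2$. Let $\kappa$ be the least positive even integer with $2^{\kappa/2}\ge32\kappa^2m^6$, so that $\kappa=O(\log m)$. Put
\[
r=2^{\kappa/2},\qquad Q=r^2,\qquad N=Q/2,\qquad K=\F_Q,\qquad V=K^{m\times m}.
\]
The additive group $V$ has dimension $h$ over $\F_2$ and order $R$, where
\[
h=h(m)=\kappa m^2=O(m^2\log m),\qquad R=R(m)=2^{h}.
\]
Split $K$ into two sets $K_0,K_1$ of size $N$. With $0^0=1$, define
\[
\phi(a,b)=\bigl(a^ib^{rj}\bigr)_{0\le i,j<m}\in V,\qquad
T=\phi(K_0\times K_0),\qquad S=\phi\bigl(K^2\setminus(K_0\times K_0)\bigr).
\]
Since $b\mapsto b^r$ is a bijection of $K$, the map $\phi$ is injective and $|T|=N^2$.

The next lemma says that the elements of $T$ are far from $0$ with respect to the generators $S$. Nevertheless, they can all be applied at the price of about three generators each.

\begin{lemma}\label{identity}
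\begin{enumerate}
\item[(i)] No element of $T$ is a sum of fewer than $m$ elements of $S$.
\item[(ii)] Let $\rho$ be a $K$-linear action of the additive group $V$ on a $K$-vector space $M$. There is a straight-line program, independent of $M$ and $\rho$, that maps $(u_t)_{t\in T}\in M^T$ to $(\rho(t)u_t)_{t\in T}$. It makes $3N^2$ calls to operators $\rho(s)$ with $s\in S$, and at most $N^2/m$ further calls to operators $\rho(v)$ with $v\in V$. Its other steps are $Q^{O(1)}$ additions in $M$ and multiplications by fixed elements of $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose $\phi(a,b)=\sum_{i=1}^{e}\phi(a_i,b_i)$, where $e<m$ and every $(a_i,b_i)$ differs from $(a,b)$. For each $i$, choose a bivariate polynomial of degree one that vanishes at $(a_i,b_i^r)$ but not at $(a,b^r)$. The product of these polynomials has degree less than $m$. Its coefficients therefore define a linear form on $V$ that vanishes at every $\phi(a_i,b_i)$ but not at $\phi(a,b)$. This is a contradiction.

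(ii) \emph{Factoring the action.} Form an $\F_2$-basis $e_1,\dots,e_h$ of $V$ by taking a basis of $K$ in each component. The operators $J_\nu=1+\rho(e_\nu)$ commute, and $J_\nu^2=0$ because the characteristic is $2$. For $z\in K^h$, put
\[
\exp(z)=\prod_{\nu=1}^h(1+z_\nu J_\nu).
\]
Then $\exp(z+z')=\exp(z)\exp(z')$ and $\exp(z)^2=1$. For $z\in\F_2^h$, we have $\exp(z)=\rho(\sum_\nu z_\nu e_\nu)$.

Each $\F_2$-coordinate of $\phi(a,b)$ has the form
\[
\Tr(\gamma a^ib^{rj})=\sum_{s=0}^{\kappa-1}\gamma^{2^s}a^{i2^s}b^{jr2^s}
\]
for some $\gamma\in K$ and $i,j<m$. A term with $s<\kappa/2$ has degree less than $mr$ in $a$. In a term with $s\ge\kappa/2$, the identity $b^Q=b$ replaces the last factor by $b^{j2^{s-\kappa/2}}$, which has degree less than $mr$. Thus the coordinate vector of $\phi(a,b)$ equals $p(a,b)+q(a,b)$, where $p$ and $q$ are vectors of polynomials over $K$ with $\deg_a p_\nu<mr$ and $\deg_b q_\nu<mr$. Define
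\[
\Gamma_1(a,b)=\exp(p(a,b)),\qquad \Gamma_2(a,b)=\exp(q(a,b)),\qquad D(a,b)=\rho(\phi(a,b)).
\]
These are commuting operators whose squares are $1$, and $D=\Gamma_1\Gamma_2$. We let them act entrywise on arrays $K_i\times K_j\to M$.

\emph{The identity.} Given a function $K_i\to M$, interpolate it by a polynomial of degree less than $N$ with coefficients in $M$, and evaluate this polynomial on $K_{1-i}$. Doing so twice returns the original function. Let $E_1$ and $E_2$ perform this operation along the first and the second coordinate of an array. They commute, so $E_2E_1E_2E_1=1$. Put
\[
\widetilde E_1=\Gamma_1E_1\Gamma_1,\qquad \widetilde E_2=\Gamma_2E_2\Gamma_2.
\]
Since $\Gamma_2D\Gamma_1=\Gamma_1D\Gamma_2=1$, we obtain
\begin{equation}\label{key}
\widetilde E_2\,D\,\widetilde E_1\,D\,\widetilde E_2\,D\,\widetilde E_1
=\Gamma_2\,E_2E_1E_2E_1\,\Gamma_1=D .
\end{equation}
Apply \eqref{key} to an array on $K_0\times K_0$. The right side is the required map. The three occurrences of $D$ on the left act on $K_1\times K_0$, $K_1\times K_1$, and $K_0\times K_1$. They make $3N^2$ calls with arguments in $S$.

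\emph{Computing $\widetilde E_1$ and $\widetilde E_2$.} Consider $\widetilde E_1$ on one line $K_i\times\{b\}$. Let
\[
\Gamma(x)=\prod_{\nu=1}^h\bigl(1+p_\nu(x,b)J_\nu\bigr),\qquad Z(x)=\prod_{a\in K_i}(x-a),\qquad \delta=hmr .
\]
Then $\deg\Gamma\le\delta\le N$, and $\Gamma(x)^2=1$ as a polynomial identity. Let $u(x)$ interpolate the input on the line, and divide:
\[
\Gamma u=Zy+u^*,\qquad \deg u^*<N,\quad \deg y<\delta .
\]
The remainder $u^*$ interpolates the values of $\Gamma u$ on $K_i$. Hence the required output is the evaluation on $K_{1-i}$ of
\[
\Gamma u^*=u+Z\,\Gamma y .
\]
To find $y$, write $u=u_0+x^{N-\delta}u_1$ with $\deg u_0<N-\delta$ and $\deg u_1<\delta$. Since $\deg(\Gamma u_0)<N$, the polynomial $y$ is the quotient of $x^{N-\delta}\Gamma u_1$ by $Z$.

So $\rho$ is needed only for the two products $\Gamma u_1$ and $\Gamma y$. We multiply by the $h$ factors of $\Gamma$ one at a time. Every intermediate polynomial has degree less than $2\delta$, so each factor takes at most $2\delta$ calls to some $\rho(e_\nu)$. One line therefore takes at most $4h\delta$ calls. The same argument applies to $\widetilde E_2$, with $q$ in place of $p$.

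The left side of \eqref{key} processes $4N$ lines. Since $r\ge32h^2m^2$, the number of further calls is at most
\[
16h\delta N=16h^2mrN\le N^2/m .
\]
All other steps are interpolation, evaluation, addition, and multiplication or division by fixed polynomials over $K$. They take $Q^{O(1)}$ operations in $M$.
\end{proof}

\subsection{From Sequential to Parallel Composition}

Let $G_1,\dots,G_m$ be fixed subgroups of $\Sym(X)$. We want to apply $\pi=g_m\cdots g_1$, where each $g_j\in G_j$ is encrypted. We use the parameters of Section~\ref{sec-id}.

First, add a flag to the address by setting $X^+=X\times\{0,1\}$. For $g\in\Sym(X)$, define $g^+(x,1)=(g(x),1)$ and $g^+(x,0)=(x,0)$. Let $G_j^+=\{g^+:g\in G_j\}$. For $0\le p\le m$, let $\pi_p=g_p^+\cdots g_1^+$, so that $\pi_0$ is the identity and $\pi_m=\pi^+$.

For $v\in V$, let $|v|$ be the least number of elements of $S$ with sum $v$ if there is such a sum with fewer than $m$ terms, and let $|v|=m$ otherwise. By Lemma~\ref{identity}(i) and $s+s=0$,
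\begin{equation}\label{lip}
|0|=0,\qquad |t|=m\quad(t\in T),\qquad \bigl|\,|v+s|-|v|\,\bigr|\le1\quad(v\in V,\ s\in S).
\end{equation}
Let $\Omega=(X^+)^V$. An element $\omega\in\Omega$ has one \emph{register} $\omega_z$ for each $z\in V$. For $v\in V$, define $\Phi_v\in\Sym(\Omega)$ by
\[
(\Phi_v\omega)_z=\pi_{|v+z|}(\omega_z).
\]
For $s\in V$, define the permutation
\[
\rho(s):\ (v,\omega)\longmapsto\bigl(v+s,\ \Phi_{v+s}\Phi_v^{-1}\omega\bigr)
\]
of $V\times\Omega$. Then $\rho(s)\rho(s')=\rho(s+s')$. Hence $\rho$ gives a $K$-linear action of $V$ on the space $M$ of arrays indexed by $V\times\Omega$ with entries in $K^\beta$.

Algorithm~\ref{alg-compose} works with one element of $M$ for each $t\in T$, that is, with one array indexed by $T\times V\times\Omega$.

\begin{algorithm}[ht]
\caption{Applying $\pi=g_m\cdots g_1$ to ciphertexts}\label{alg-compose}
\begin{algorithmic}[1]
\REQUIRE An array indexed by $X$, with entries of $\beta'=\kappa N^2R(2|X|)^{R-1}\beta$ bits;
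\ENSURE The array permuted by $\pi$;
\STATE cut each entry into pieces of $\kappa\beta$ bits, labeled by the triples $(t,v,(\omega_z)_{z\ne v})$;
\STATE put each piece of entry $x$ at the position $(t,v,\omega)$ given by its label and $\omega_v=(x,1)$, and put $0$ elsewhere;
\STATE apply $\rho(t)$ to part $t$ for all $t\in T$, using Lemma~\ref{identity};
\STATE for all $t$ and $v$, flip the flag of register $v$ in every position $(t,v+t,\omega)$;
\STATE repeat Line 3;
\RETURN as entry $x$, the pieces at the positions $(t,v,\omega)$ with $\omega_v=(x,0)$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{compose}
Let $\alpha\ge1$ and $R=R(m)$. Suppose that for all $j_1,\dots,j_R\in\{1,\dots,m\}$, the direct product $G_{j_1}^+\times\dots\times G_{j_R}^+$, acting on $(X^+)^R$, has overhead $\alpha$ at width $\beta$. Then the set $G_m\cdots G_1$ has overhead $17\alpha$ at width
\[
\beta'=\kappa N^2R(2|X|)^{R-1}\beta\le|X|^{4R}\beta .
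\]
\end{lemma}
\begin{proof}
We first check that Algorithm~\ref{alg-compose} is correct. Fix $t$ and $v$, and put $\Psi=\Phi_{v+t}\Phi_v^{-1}$. Let $\mathrm{flip}_v$ flip the flag of register $v$. Since $t+t=0$, Lines 3--5 move the piece at $(t,v,\omega)$ to
\[
\bigl(t,\ v,\ \Psi^{-1}\,\mathrm{flip}_v\,\Psi\,\omega\bigr).
\]
The permutation $\Psi$ acts on each register separately, so every register other than $v$ is restored. On register $v$, it acts as $\pi_{|t|}\pi_{|0|}^{-1}=\pi^+$, by \eqref{lip}. That register therefore changes as
\[
(x,1)\mapsto(\pi(x),1)\mapsto(\pi(x),0)\mapsto(\pi(x),0).
\]
Thus every piece of entry $x$ becomes the piece of entry $\pi(x)$ with the same label.

Next we count gates. Let $B$ be the number of bits in an element of $M$. The volume of the whole circuit is $U=\beta'|X|=N^2B/2$. Lines 1, 2, 4, and 6 are fixed wiring.

Let $s\in S$. By \eqref{lip}, the permutation $\Phi_{v+s}\Phi_v^{-1}$ acts on register $z$ as the identity or as $(g_j^+)^{\pm1}$, where $j$ depends only on $v$, $s$, and $z$. It therefore lies in a direct product of the kind in the hypothesis, and this product is known in advance. Using one circuit for each $v$, we apply $\rho(s)$ with $\alpha B$ AND gates.

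For arbitrary $s\in V$, the index $p$ of $\pi_p$ changes by at most $m$ in each register. Hence $\Phi_{v+s}\Phi_v^{-1}$ is a composition of $m$ elements of such products, and $m\alpha B$ AND gates suffice.

Additions and fixed scalar multiplications in $M$ are $\F_2$-linear. By Lemma~\ref{identity}(ii), Lines 3 and 5 together use at most
\[
2\Bigl(3N^2\cdot\alpha B+\frac{N^2}{m}\cdot m\alpha B\Bigr)=16\alpha U
\]
AND gates. The calls to $\rho$ use at most $16\alpha U\log^cU$ XOR gates, and the other steps use $Q^{O(1)}B$. Since $\log U\ge R\ge Q$, the latter is at most $U\log^cU$ when $c$ is large enough.

Finally, $\kappa N^2\le Q^3\le R$, so $\beta'/\beta\le R^2(2|X|)^R\le|X|^{4R}$.
\end{proof}

\begin{corollary}\label{shifts}
For $m\ge2$, the composition of any $m$ fixed shift layers on $X$ has overhead $34$. The width depends only on $m$ and $|X|$, and is at most $2|X|^{4R(m)}$.
\end{corollary}
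\begin{proof}
If $G$ is a shift layer on $X$, then $G^+$ is contained in a shift layer on $X^+$. A direct product of shift layers on sets $Y_i\times\F_3^{\ell_i}$ is contained in the shift layer on $(\prod_iY_i)\times\F_3^{\sum_i\ell_i}$. Now apply Lemmas~\ref{shift} and~\ref{compose}.
\end{proof}

\subsection{Encrypted Permutations}

To use Lemma~\ref{compose} recursively, we must apply a direct product of many $\ell$-layers. We do this by folding the product into a single $\ell$-layer.

\begin{lemma}\label{fold}
Let $A=\F_3^\ell$ and $h\ge0$. Every permutation of $Y\times A^{2^h}$ of the form
\[
(y,z_1,\dots,z_{2^h})\mapsto\bigl(y,\sigma_{y,1}(z_1),\dots,\sigma_{y,2^h}(z_{2^h})\bigr)
\]
is obtained by applying, in order, elements of $h$ shift layers, an element of one $\ell$-layer, elements of $h$ shift layers, and a fixed permutation. The layers and the fixed permutation do not depend on the $\sigma_{y,i}$.
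\end{lemma}
\begin{proof}
We use induction on $h$. The case $h=0$ is the definition of an $\ell$-layer. For two coordinates with permutations $\sigma_1,\sigma_2$, write $e=z_2+\sigma_1(z_1)$ and consider the steps
\[
(z_1,z_2)\mapsto(z_1,e)\mapsto(\sigma_2(z_2),e)\mapsto(\sigma_2(z_2),\sigma_1(z_1))\mapsto(\sigma_1(z_1),\sigma_2(z_2)).
\]
The first step translates the second coordinate by a function of the first. The second step applies to the first coordinate the permutation $z\mapsto\sigma_2(e-\sigma_1(z))$, which depends on the second coordinate $e$. The third step is $(z,e)\mapsto(z,e-\sigma_2^{-1}(z))$, again a translation. The fourth step is a fixed exchange.

For $h\ge1$, pair up the $2^h$ coordinates and perform these steps on all pairs at once. The first and third steps each lie in one shift layer. The second step has the form in the statement, with $2^{h-1}$ coordinates and with $Y$ replaced by $Y\times A^{2^{h-1}}$. Apply the induction hypothesis to it. Conjugating a shift layer by a fixed permutation gives another shift layer, so all fixed permutations can be moved to the end.
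\end{proof}

From now on, we write
\[
\mu(n,m)=(\log n)^{5/\log m}.
\]

\begin{theorem}\label{permute}
There is an absolute constant $c_0$ with the following property. Let $n\ge3$, $m\ge2$, and $w\ge n^{\Lambda_0}$, where $\Lambda_0=2^{c_0m^5}$. Then there is a circuit that receives the table of a permutation of $n$ items and $n$ records of $w$ bits, and outputs the permuted records. It has $O(nw\,\mu(n,m))$ AND gates and $O(nw\,\mu(n,m)\log^cw)$ XOR gates. The implied constants are absolute.
\end{theorem}
\begin{proof}
\emph{The recursion.} We show that for every integer $t\ge0$, the group $\Sym(\F_3^{m^t})$ has overhead $\alpha_t$ at width $\beta_t$, where
\begin{equation}\label{rec}
\alpha_t=O(17^t),\qquad \log\beta_t\le2^{O(m^5)}m^t .
\end{equation}
A $3\times3$ matrix of control bits gives $\alpha_0=3$ and $\beta_0=1$.

For the step from $t$ to $t+1$, put $\ell=m^t$ and $X=(\F_3^\ell)^m$. By Fact~\ref{benes}, we have $\Sym(X)=G_{2m-1}\cdots G_1$ for fixed $\ell$-layers $G_j$. Each $G_j^+$ is contained in an $\ell$-layer on $X^+$. Put $h=h(2m-1)$ and $R=2^h$.

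A direct product of $R$ of the groups $G_j^+$ consists of permutations of the form in Lemma~\ref{fold}. In the decomposition given there, the middle $\ell$-layer has overhead $\alpha_t$ at width $\beta_t$. By Corollary~\ref{shifts}, each of the two runs of $h$ shift layers has overhead $34$ at one common width
\[
\beta^*\le2(2|X|)^{4R\cdot R(h)} .
\]
Every such direct product therefore has overhead $\alpha_t+68$ at width $\beta_t\beta^*$. Lemma~\ref{compose}, with $2m-1$ factors, gives
\[
\alpha_{t+1}=17(\alpha_t+68),\qquad \beta_{t+1}\le|X|^{4R}\beta^*\beta_t .
\]
Now $h=O(m^2\log m)$ and $\log R(h)=O(h^2\log h)=O(m^5)$. Hence $\log\beta_{t+1}\le\log\beta_t+2^{O(m^5)}m^{t+1}$, and \eqref{rec} follows.

\emph{The control bits.} Let $d=3^{m^t}$ and $U=d\beta_t$. The circuit above has $U^{O(1)}$ gates. It consists of subcircuits nested to depth $O(t)$, so there are $U^{O(1)}$ subcircuits, and each permutes a set of at most $U$ points. The permutation tables needed by a subcircuit are obtained from those of its parent in time $U^{O(1)}$. This takes only Fact~\ref{benes}, the formulas defining $\Phi_v$, and the formulas in Lemma~\ref{fold}. The control bits of an innermost subcircuit are read off from its table. Thus all control bits can be computed from the input permutation with $U^{O(1)}$ gates, where the exponent is absolute.

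\emph{Arbitrary $n$ and $w$.} Take the least $t$ with $d=3^{m^t}\ge n$. Then $d\le n^m$ and $m^{t-1}\le\log n$. Since $\log17<5$, we have $17^t\le17\mu(n,m)$.

Cut each record into $\lfloor d/n\rfloor\ge d/(2n)$ pieces. Pad the pieces to a common length that is a multiple of $\beta_t$, and add dummy pieces until there are $d$ of them. The total length is $O(nw+U)$. The input permutation induces a permutation of the pieces. We compute its control bits once, and use them in as many copies of the circuit as the length of the pieces requires. This takes
\[
O(\alpha_tnw)+U^{O(1)}
\]
AND gates, and at most $\log^cU$ times this bound in XOR gates. By \eqref{rec}, we have $U^{O(1)}\le n^{2^{O(m^5)}}$, which is at most $w$ when $c_0$ is large enough.
\end{proof}

\subsection{Private Sorting}

Theorem~\ref{permute} moves the records once their order is known. We must also find the order, and $n\log n$ comparisons of whole keys would cost too much. Algorithm~\ref{alg-sort} first discards most of each key. It views the records as the rows of a matrix and keeps a list of stored columns. Two rows are called \emph{equivalent} if they agree on all columns stored so far.

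\begin{algorithm}[ht]
\caption{Sorting long encrypted records}\label{alg-sort}
\begin{algorithmic}[1]
\REQUIRE An encrypted $n\times w$ matrix;
\ENSURE Its rows in lexicographic order;
\STATE pad with zero columns, and cut the matrix into $n^2$ blocks of $\lambda=\lceil w/n^2\rceil$ consecutive columns;
\FOR{$j=1,\dots,n^2$}
\STATE compute a permutation that makes every equivalence class contiguous;
\STATE apply it to the rows of a copy of block $j$;
\STATE find the columns of this copy in which two adjacent equivalent rows differ;
\STATE if there is one, mark block $j$ and store the first such column in its original row order; otherwise store a zero column;
\ENDFOR
\STATE in a copy of the matrix, move the marked blocks to the front, preserving their order;
\STATE compare all pairs of rows on the first $n$ blocks of this copy;
\STATE compute the rank of each row, breaking ties by index;
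\RETURN the original rows, permuted according to their ranks;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{sortlong}
There is an absolute constant $c_1$ with the following property. Let $n\ge2$, $m\ge2$, and $w\ge n^{\Lambda}$, where $\Lambda=2^{c_1m^5}$. Then $n$ strings of $w$ bits can be sorted with $O(nw\,\mu(n,m))$ AND gates and $O(nw\,\mu(n,m)\log^cw)$ XOR gates. The implied constants are absolute.
\end{theorem}
\begin{proof}
For $n=2$, one comparison and one exchange suffice. For $n\ge3$, we use Algorithm~\ref{alg-sort}.

Every marked block splits an equivalence class, so at most $n-1$ blocks are marked. Suppose that two rows first differ in block $j$. They are equivalent at the start of iteration $j$, because all nonzero stored columns come from earlier blocks. Their class is then not constant on block $j$. Hence two adjacent rows of the class differ there, and block $j$ is marked.

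So the marked blocks contain the first difference of every pair of distinct rows. Line 8 keeps these blocks in order and places them within the first $n$ blocks. Every comparison in Line 9 therefore has the same result as a comparison of the whole rows.

We now count gates. Lines 3 and 10, and the table of the permutation in Line 8, depend on only $n^{O(1)}$ bits and take $n^{O(1)}$ gates in total. Lines 5 and 6 take $O(n\lambda)$ gates per block, hence $O(nw)$ in total. Line 9 takes $O(n^2\cdot n\lambda)=O(nw)$ gates.

When $c_1$ is large enough, the $n^{O(1)}$ term is $O(w)$, and $\lambda\ge n^{2\Lambda_0}$. Theorem~\ref{permute} then applies to the $n$ rows of $\lambda$ bits in Line 4, to the $n^2$ blocks of $n\lambda$ bits in Line 8, and to the final permutation. These steps move $O(nw)$ bits altogether. Since $\mu(n^2,m)\le32\mu(n,m)$, the bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
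(a) If $L$ is below a suitable absolute constant, the claimed bound is $O(nw\log n)$, and Fact~\ref{chvatal} with $d=2$ gives it. Otherwise, put
\[
m=\lceil(\log L)^{1/6}\rceil,\qquad \Lambda=2^{c_1m^5}=2^{O((\log L)^{5/6})},\qquad d=\lfloor2^{L/\Lambda}\rfloor .
\]
Then $2\le d\le n$, $w\ge d^\Lambda$, and $\log d\ge L/(2\Lambda)$. Take the network of Fact~\ref{chvatal}, which has $O(\Lambda\log n/L)$ levels, and sort each of its groups by Theorem~\ref{sortlong}. The groups in a level are disjoint, so a level takes $O(nw\,\mu(d,m))$ AND gates. The bound follows from
\[
\mu(d,m)\le L^{30/\log\log L},\qquad \Lambda\le L^{O(1/\log\log L)} .
\]

(b) Put $m=\lceil(\log n)^{\varepsilon/6}\rceil$, so that $\mu(n,m)\le2^{30/\varepsilon}$. If $n$ is large enough in terms of $\varepsilon$, then
\[
\log\log(n^\Lambda)=c_1m^5+\log\log n\le(\log n)^\varepsilon\le\log\log w,
\]
and Theorem~\ref{sortlong} applies. For the finitely many smaller $n$, any sorting network gives $O(nw)$ gates. In both (a) and (b), the bound on XOR gates comes from Theorem~\ref{sortlong}.

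(c) Assume that $w'=w-\lceil\log n\rceil-1$ is positive. We restrict the input as follows. For $1\le i\le\lfloor n/2\rfloor$, records $2i-1$ and $2i$ begin with the number $i-1$, written with $\lceil\log n\rceil$ bits. Record $2i-1$ continues with variables $y,x_{i,1},\dots,x_{i,w'}$, and record $2i$ continues with $1+y,0,\dots,0$. If $n$ is odd, the last record consists of ones.

The last $w'$ bits of output record $2i$ are then the products $yx_{i,j}$. These $\lfloor n/2\rfloor w'$ functions are linearly independent modulo affine functions. On the other hand, modulo affine functions, every wire lies in the linear span of the outputs of the AND gates.
\end{proof}

\subsection{Private Feature Selection}

Two sorts of long records occur in CWC. The samples are sorted by their feature vectors in~\cite{WIS}, and the features are sorted by a score in~\cite{Ono}. The elimination loop of~\cite{WIS} then sorts short labels. Theorem~\ref{main} improves all three steps.

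\begin{corollary}\label{cwc}
Consider an encrypted binary dataset with $n$ samples and $k$ features.
\begin{enumerate}
\item[(i)] Suppose that $n^\varepsilon\le k\le n^{1/\varepsilon}$ for a fixed $\varepsilon>0$. Then $kn(\log n)^{o(1)}$ multiplications suffice to sort the samples by their feature vectors. The same bound holds for sorting the feature columns by given encrypted scores of $O(\log n)$ bits.
\item[(ii)] For every $k$, the output of CWC can be computed with $kn\log^2n/(\log\log n)^{1-o(1)}$ multiplications.
\end{enumerate}
Both computations are deterministic and fully outsourced.
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{main}(a), applied to the rows or to the columns.

For (ii), we follow the labeling method of~\cite{WIS}. Represent a partition of the samples by labels of $O(\log n)$ bits. To refine it by a column, sort the triples (label, bit, index), number the distinct pairs (label, bit) in one scan, and sort back by index.

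With $k$ refinements, compute the labels $P_j$ of the partition by $f_1,\dots,f_j$ for every $j$, starting from constant labels $P_0$. Then visit $j=k,\dots,1$, maintaining the labels $P'$ of the partition by the features retained so far. Sort the triples $(P_{j-1},P',\text{class})$. The feature $f_j$ is retained exactly when two neighbors agree in the first two fields and differ in the third. Multiply column $j$ by this decision bit, and refine $P'$ by the result.

This takes $O(k)$ sorts of $n$ records of $\Theta(\log n)$ bits, and $O(kn\log n)$ further gates. Theorem~\ref{main}(a) gives the bound.
\end{proof}

For comparison with (ii), the bound in~\cite{WIS} is $O(kn\log^3n)$, and substituting the AKS network gives $O(kn\log^2n)$.

\section{Discussion}

We have shown that the lack of usable pointers under FHE does not force $\log n$ multiplications per bit in sorting. For records of length at least $n^\varepsilon$, the number of multiplications is within a factor $(\log n)^{o(1)}$ of the linear lower bound. Under the stronger length condition of Theorem~\ref{main}(b), it is within a constant factor.

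The result has clear limitations. It does not reduce the total number of gates, so it gives no saving in a mode of TFHE~\cite{TFHE} that bootstraps XOR gates as well as AND gates. We have not tried to minimize multiplicative depth. The records must also be extremely long before the construction beats a sorting network, so we report no experiments.

Two questions remain open. First, we have not proved that $O(nw)$ multiplications suffice when $w$ is polynomial in $n$. The remaining factor arises because Lemma~\ref{compose} uses exponentially many registers for $m$ steps, which keeps $m$ small and forces a recursion. Second, for short records the saving in Theorem~\ref{main}(a) is less than a factor $\log w$. We do not know whether $n$ labels of $O(\log n)$ bits can be sorted with $O(n\log^{2-\eta}n)$ multiplications for a constant $\eta>0$.

\begin{thebibliography}{99}

\bibitem{AKS} M.~Ajtai, J.~Koml\'os, and E.~Szemer\'edi. An $O(n\log n)$ sorting network. In \emph{STOC}, 1983.

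\bibitem{ALS} G.~Asharov, W.-K.~Lin, and E.~Shi. Sorting short keys in circuits of size $o(n\log n)$. In \emph{SODA}, 2021. arXiv:2010.09884.

\bibitem{Batcher} K.~E.~Batcher. Sorting networks and their applications. In \emph{AFIPS Spring Joint Computer Conference}, 1968.

\bibitem{Benes} V.~E.~Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{BN} E.~Boyle and M.~Naor. Is there an oblivious RAM lower bound? In \emph{ITCS}, 2016.

\bibitem{BGV} Z.~Brakerski, C.~Gentry, and V.~Vaikuntanathan. (Leveled) fully homomorphic encryption without bootstrapping. In \emph{ITCS}, 2012.

\bibitem{BH} Braverman and He. Preprint giving a counterexample to the multiple-unicast conjecture, 2026. Cited as described in~\cite{LLL}.

\bibitem{TFHE} I.~Chillotti, N.~Gama, M.~Georgieva, and M.~Izabach\`ene. TFHE: Fast fully homomorphic encryption over the torus. \emph{Journal of Cryptology}, 33, 2020.

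\bibitem{Chvatal} V.~Chv\'atal. Lecture notes on the new AKS sorting network. Technical report, Rutgers University, 1992. doi:10.7282/T379487B.

\bibitem{FHLS} A.~Farhadi, M.~Hajiaghayi, K.~G.~Larsen, and E.~Shi. Lower bounds for external memory integer sorting via network coding. In \emph{STOC}, 2019.

\bibitem{Gentry} C.~Gentry. Fully homomorphic encryption using ideal lattices. In \emph{STOC}, 2009.

\bibitem{GC} D.~Gottesman and I.~L.~Chuang. Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations. \emph{Nature}, 402, 1999.

\bibitem{KS} V.~Kolesnikov and T.~Schneider. Improved garbled circuit: Free XOR gates and applications. In \emph{ICALP}, 2008.

\bibitem{KK} M.~Kouck\'y and K.~Kr\'al. Sorting short integers. arXiv:2102.10027, 2021.

\bibitem{LLL} B.~Li, Z.~Li, and S.~Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079, 2026.

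\bibitem{Ono} S.~Ono, J.~Takata, M.~Kataoka, T.~I, K.~Shin, and H.~Sakamoto. Privacy-preserving feature selection with fully homomorphic encryption. arXiv:2110.05088, 2022.

\bibitem{OpenAI} OpenAI. Preprints on integer multiplication on multitape Turing machines, 2026. Cited as described in~\cite{LLL}.

\bibitem{Shin} K.~Shin, T.~Kuboyama, T.~Hashimoto, and D.~Shepard. sCwc/sLcc: Highly scalable feature selection algorithms. \emph{Information}, 8(4), 2017.

\bibitem{WIS} K.~Wakiyama, T.~I, and H.~Sakamoto. Outsourced privacy-preserving feature selection based on fully homomorphic encryption. arXiv:2505.12869, 2025.

\bibitem{ZLL} X.~Zhang, B.~Li, and Z.~Li. Network coding can beat routing in undirected multiple-unicast networks. arXiv:2610.09367, 2026.

\bibitem{Gap} A $\Theta(\log k)$ worst-case gap between network coding and fractional routing in undirected multiple-unicast networks. Preprint, arXiv:2612.40124.

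\end{thebibliography}

\end{document}
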